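# Seedless Universal Codes with Perfect Individual Secrecy for Dependent Non-Uniform Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct codes that send dependent, non-uniform messages over parallel noiseless links with *perfect* individual secrecy: each specified set of links is exactly independent of each group of messages specified for it. The codes use private coins at the transmitter, but no shared seed and no knowledge of the source distribution. Fix the alphabet, the link rates and the secrecy constraints. For blocklength $n$ and $\log n\le\lambda\le n$, a single explicit code is perfectly secret for every memoryless source. Its error probability is at most $2^{-\lambda}$ for every such source whose capacity region contains the link rates. It uses $O(\sqrt{n\lambda}\log n)$ extra bits per link and runs in expected time $n\operatorname{polylog}n$. On the boundary of the region, with positive varentropy and $\lambda=o(n)$, this overhead is optimal up to the factor $\log n$, even among codes that leak $2^{-\lambda}$ and have a seed counted as overhead. A polynomial-time variant achieves the capacity region for stationary Markov sources with transition probabilities bounded below. Encrypting only the unobserved links gives a hybrid cryptosystem whose individual security reduces to that of the encryption scheme, with no added leakage term. Finally, we give nearly matching one-shot bounds for an arbitrary known finite source, with non-constructive achievability.

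## I. Introduction

Alice holds several confidential messages and wishes to deliver them to Bob over $\ell$ noiseless links. The messages are non-uniform, they may depend on one another, and neither party knows their joint distribution. As in the work of Tarnopolsky and Cohen [1], there are two eavesdroppers. IT-Eve has unlimited computing power and sees some of the links. Crypto-Eve sees every link, but some links are encrypted and her computing power is bounded. We seek efficient codes, needing no shared secret, that hide each message completely and transmit no more than the secrecy constraints and the source entropy require.

Hiding all messages jointly costs either a long key [2] or a part of the rate [3]. Carleial and Hellman [4] observed that this cost can disappear if each message only has to be hidden on its own, since the messages can mask one another. This is *individual secrecy* (IS). For independent uniform messages, linear codes provide IS with no leakage and no loss of rate [5]–[7]. The hybrid cryptosystem HUNCC [8] mixes the messages with such a code and applies post-quantum encryption to only a few links.

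Compression alone does not make a source uniform enough for these codes [9], but a short shared seed does [10]. NU-HUNCC [1] uses this to handle independent memoryless messages of known distribution. Its leakage is small but positive, and its seed is reported to have between $n^{0.7214}$ and $n^{0.7331}$ bits per message. For independent messages of known distribution, homophonic coding [11] is another way to obtain uniform inputs.

Dependence is a different obstacle. It is suggested in [1] that joint compression handles it. However, hiding each compressed packet need not hide each message. Let $V_1,V_2$ be independent and uniform, and let $V_3=V_1\oplus V_2$. Joint compression gives the packets $V_1,V_2$. The public string $V_1\oplus V_2$ is independent of each packet, and it equals the third message.

Three earlier lines of work treat dependent messages:

- Yamamoto [12] determined the key rates for two correlated sources under equivocation constraints.
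- Hayashi and Matsumoto [13] treated dependent non-uniform messages over broadcast channels, including universal coding. They use random coding and hashing, and the leakage vanishes only in the limit.
- Rassouli, Rosas and Gündüz [14] showed how to release one variable that is exactly independent of each of several dependent samples. Their optimal method needs the exact distribution and solves a linear program whose size is exponential in the number of samples.

With vanishing leakage, the rate region below follows from standard random binning, and we do not claim its form as new. To our knowledge, no efficient or universal code was known to achieve it with zero leakage.

In this paper we give a code that is both. First, we show that one explicit code, running in near-linear expected time, is perfectly IS for all memoryless sources and reliable throughout the capacity region (Theorem 1). The wiretap sets are arbitrary, and each may have its own protected messages. At error probability $1/n$, the overhead is $O(\sqrt n\log^{3/2}n)$ bits per link. Second, we extend the code to Markov sources with transition probabilities bounded below, where an individual message is a hidden Markov process (Theorem 2). Third, we obtain a hybrid cryptosystem with a lossless security reduction (Theorem 3). Finally, we prove one-shot bounds for arbitrary finite sources (Theorem 4). They show that leakage can be exchanged for decoding error at a cost of logarithmically many bits, and that a seed bit is worth no more than an extra bit on every link.

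The main idea is a way to meet many exact independence constraints at once. For one constraint, we can extract uniform bits that are independent of the protected messages. For two constraints, with strings $E^1_t,E^2_t$ extracted from block $t$, we can publish $E^1_t\oplus E^2_{t+1}$. Read forwards, each sum contains a fresh $E^2$. Read backwards, each contains a fresh $E^1$. A line has only two directions, so we place the source on a plane and shift the extracted strings to the vertices of a convex polygon. Each constraint then has its own sweep direction, and so does Bob's decoder. Running this at all dyadic scales reduces the overhead to nearly $\sqrt n$.

The extractor builds on Elias's method [15]. Chaining along a line is familiar from polar coding [16], and sweeping towards a corner of a convex shape is used in symbolic dynamics [17]. Theorem 4 uses Bárány's colorful Carathéodory theorem [18] with a tensor construction in the style of Sarkaria [19]. Tverberg's theorem, a close relative, was applied to quantum codes in [20] and to sharing a single secret in [21].

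## II. System Model

Logarithms are binary. We write $\iota(U)=-\log P_U(U)$ for self-information, and $[x]=\{0,\dots,x-1\}$.

The source word is $V^n$, with letters in an alphabet $\mathcal V$ of size $q$. In the setting of [1], a letter $V=(V_1,\dots,V_\ell)$ holds one symbol of each message. We place no restriction on the dependence within a letter. The *type* of a word is its vector of letter counts. A source is *exchangeable* if the probability of a word depends only on its type. Every discrete memoryless source (DMS) is exchangeable.

The links are $\mathcal L=\{1,\dots,\ell\}$. Using private fair coins, Alice maps $V^n$ to strings $X_i$ of fixed lengths $b_i$, $i\in\mathcal L$. Bob receives all of them and estimates $V^n$, with error probability $\epsilon$. For $\mathcal A\subseteq\mathcal L$ we write $b(\mathcal A)=\sum_{i\in\mathcal A}b_i$, and similarly for other vectors.

### A. Security against IT-Eve

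A *secrecy pattern* is a list of pairs $(f_j,\mathcal W_j)$, $1\le j\le m$, where $f_j$ is a function on $\mathcal V$ and $\mathcal W_j\subsetneq\mathcal L$. Let $S_j=f_j(V)$, and let $S_j^n$ be the result of applying $f_j$ to every letter.

**Definition 1 (Perfect IS).** The leakage $\delta_j$ is the total variation distance between the joint law of $(S_j^n,X_{\mathcal W_j})$ and the product of its marginals. A code is *perfectly IS* if $\delta_j=0$ for all $j$.

For a DMS with letter distribution $P$, let $\mathcal R(P)$ be the set of non-negative rate vectors $R$ such that

$$H(V)\le R(\mathcal L),\qquad H(S_j)\le R(\mathcal L\setminus\mathcal W_j)\quad(1\le j\le m).\tag{1}$$

The notion of $k_s$-IS in [1] pairs every set $\mathcal K$ of $k_s$ messages with every set of $w$ links. With a common link rate, (1) then says that this rate is at least

$$\max\Big\{\frac{H(V)}{\ell},\ \max_{|\mathcal K|=k_s}\frac{H(V_{\mathcal K})}{\ell-w}\Big\}.$$

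### B. Security against Crypto-Eve

Fix $j$. The strings on $\mathcal L\setminus\mathcal W_j$ are concatenated and encrypted with a public-key scheme $\mathrm{Enc}$. Crypto-Eve is a classical or quantum circuit, whose size does not count hard-wired constants. She receives the public key and may query a decryption oracle. She then loses the oracle and sees the ciphertext and $X_{\mathcal W_j}$.

We call $\mathrm{Enc}$ *$(t,\eta)$-CCA1 secure* if, for every plaintext $x$ of the relevant length, no such circuit of size $t$ distinguishes $\mathrm{Enc}(x)$ from $\mathrm{Enc}(0)$ with advantage above $\eta$. Here $0$ is the all-zero string of that length.

**Definition 2 (Individual semantic security).** The hybrid system is *$(t,\eta)$-individually semantically secure* for $S_j^n$ if the following holds for every value $s$ of positive probability. No Crypto-Eve of size $t$ distinguishes her view, conditioned on $S_j^n=s$, from the pair $(\mathrm{Enc}(0),\text{uniform string})$ with advantage above $\eta$.

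## III. The Chained Individual Secrecy Code

We describe the code for $n=4^K$. Other lengths are handled in Appendix A-D. We round each $R_i$ up to a multiple of $1/n$, which costs one bit per link. Unless stated otherwise, constants depend only on $q,\ell,m$ and $R$.

Place the letters on a $2^K\times2^K$ grid of sites. A *square of level $k$*, $0\le k\le K$, is a cell of the partition of the grid into $2^k\times2^k$ blocks. A square of level $k\ge1$ has four children, and the whole grid is the root. Number the sites recursively, so that every square is an interval of source positions. Let $\tau_Q$ be the type of the letters in $Q$, and let $T$ be the type of $V^n$.

Let $\Delta=C_0\lceil\sqrt\lambda\,\rceil$, where $C_0>R(\mathcal L)$ is an integer constant fixed in Appendix A-B. Define

$$\rho_{i,k}=\max\{0,\lfloor4^kR_i-2^k\Delta\rfloor\},\qquad r_{i,k}=\rho_{i,k}-4\rho_{i,k-1}\quad(k\ge1).$$

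Then $\rho_{i,0}=0$. The numbers $a_k=4^kR_i-2^k\Delta$ satisfy $a_k=4a_{k-1}+2^k\Delta$, which gives

$$0\le r_{i,k}\le2^k\Delta+4,\qquad\sum_{k=1}^K4^{K-k}r_{i,k}=\rho_{i,K}\le nR_i.\tag{2}$$

We add an index $j=0$ for Bob, with $f_0$ constant and $\mathcal W_0=\mathcal L$. For $0\le j\le m$, put

$$\rho^j_k=\sum_{i\in\mathcal W_j}\rho_{i,k},\qquad r^j_k=\sum_{i\in\mathcal W_j}r_{i,k}.$$

***Source coding scheme.*** Alice first fills any spare capacity with private coins. Let $h$ be the logarithm of the number of words of type $T$, rounded up, and let

$$p=\max\{0,R(\mathcal L)-h/n\}.$$

Site $t$ receives a *pad* of $\lfloor tp\rfloor-\lfloor(t-1)p\rfloor$ uniform bits. The total pad length $\pi_Q$ of a square $Q$ of level $k$ exceeds $4^kp-1$.

For each $j\in\{0,\dots,m\}$, Alice then runs an extractor up the tree of squares. We call it *tree $j$*. Every square $Q$ produces a *carry* $C^j_Q$, and the carry of a site is its pad. A square of level $k\ge1$ also produces an output $E^j_Q$ of $r^j_k$ bits.

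The step at $Q$ uses only $T$, the values of $S_j$ in $Q$, the types and tree-$j$ carries of the four children, and coins reserved for this step. Except on an event called a *miss*, it is deterministic. Given $T$, $\tau_Q$ and the values of $S_j$ in $Q$, it is then also injective: $(E^j_Q,C^j_Q)$ determines the children's types and carries. Appendix A-A defines the step and proves the following.

**Lemma 1.** *Let the source be exchangeable. Let $\mathcal F^j_Q$ consist of $T$, $\tau_Q$, $S_j^n$, the letters and pads outside $Q$, and the coins of all steps at squares not contained in $Q$. Then $E^j_Q$ is uniform given $(\mathcal F^j_Q,C^j_Q)$.*

***IS channel coding scheme.*** For $0\le j\le m$, define the offset

$$o_j=(2m+1)\,(j,j^2).$$

For a square $Q$ of level $k\ge1$, let $Q^{(j)}=Q+2^ko_j$, so that $Q^{(0)}=Q$. Call $Q$ *interior* if $Q^{(0)},\dots,Q^{(m)}$ all lie in the grid. Split each $E^j_Q$ into substrings $E^j_Q[i]$ of lengths $r_{i,k}$, $i\in\mathcal W_j$. For every interior $Q$, link $i$ carries

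$$X_{i,Q}=\bigoplus_{0\le j\le m:\ i\in\mathcal W_j}E^j_{Q^{(j)}}[i].\tag{3}$$

Alice also forms a fixed-length *header* with three parts:

1. the type $T$;
2. the carry of the root in tree $0$, in a field of $(\ell+1)(2^K\Delta+1)$ bits, set to zero if it does not fit;
3. the string $E^0_Q$ for every non-interior square $Q$ of level at least $1$.

She splits the header into $\ell$ uniformly random strings whose XOR is the header, and sends one on each link.

At level $k$ there are at most $2(2m+1)m^2\,2^{K-k}$ non-interior squares. By (2), they contribute $O(2^K\Delta)$ header bits. The header therefore has $O(\sqrt{n\lambda}\log n)$ bits, and (3) puts at most $nR_i$ bits on link $i$.

**Theorem 1.** *Fix a finite alphabet, a secrecy pattern on $\ell$ links, and non-negative rates $R$. For all integers $n\ge2$ and $\lambda$ with $\log n\le\lambda\le n$, the chained code has*

$$b_i\le nR_i+O(\sqrt{n\lambda}\log n).$$

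*It uses no shared randomness, does not depend on the source distribution, and has the following properties.*

1. *For every exchangeable source and every $j\ge1$, the view $X_{\mathcal W_j}$ is exactly uniform and independent of $S_j^n$.*
2. *For every DMS $P$ with $R\in\mathcal R(P)$, the error probability is at most $2^{-\lambda}$.*
3. *For every exchangeable source, encoding and decoding take $n\operatorname{polylog}n$ bit operations, in expectation over the source and the coins.*

Secrecy is proved in Section IV, and the other two properties in Appendix A. Part 1 makes no assumption on the rates. If the source has more entropy than the designer expected, Bob may fail to decode, but secrecy is unaffected.

The same construction allows dependence in time.

**Theorem 2.** *In the setting of Theorem 1, fix also $\alpha>0$. There is a code with the same bound on $b_i$, the constant now also depending on $\alpha$, with the following properties. For every time-homogeneous Markov chain on $\mathcal V$, it satisfies part 1 of Theorem 1 and runs in expected time $n^{O(q^2)}$. Its error probability is at most $2^{-\lambda}$ for every stationary chain whose transition probabilities are all at least $\alpha$ and whose entropy rates satisfy (1).*

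The proof is in Appendix B. We turn to Crypto-Eve.

**Theorem 3.** *Use either code with a source for which it is perfectly IS as stated above. Encrypt the links outside $\mathcal W_j$ with a $(t,\eta)$-CCA1 secure scheme. Then the hybrid system is $(t,\eta)$-individually semantically secure for $S_j^n$.*

For example, take a DMS, one encrypted link of rate $\max_jH(S_j)$, and one public link of rate $H(V)-\max_jH(S_j)$. Up to $O(\sqrt{n\lambda}\log n)$, Alice encrypts $n\max_jH(S_j)$ bits and sends $nH(V)$ bits in total, apart from the ciphertext expansion of $\mathrm{Enc}$.

***Decoding at Bob.*** Bob decrypts if necessary and recovers the header. He sweeps the grid in the direction of decreasing second coordinate. On reaching an interior square $Q$, he already knows the letters and pads in $Q^{(1)},\dots,Q^{(m)}$. He recomputes their terms in (3), removes them to obtain $E^0_Q$, and inverts the step of tree $0$ at $Q$. The details are in Appendix A-B.

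The last theorem gives the fundamental limits. It is a one-shot statement, in which $V$ is the entire collection of messages and $S_j=f_j(V)$ are arbitrary functions of it.

**Theorem 4.** *Let $V$ be any finite random variable with known law. For given link lengths $b_i$, define*

$$F(\gamma)=\Pr\big[\iota(V)>b(\mathcal L)+\gamma,\ \text{ or }\ \iota(S_j)>b(\mathcal L\setminus\mathcal W_j)+\gamma\text{ for some }j\ge1\big].$$

1. *There is a perfectly IS code, with private randomization and no seed, for which $\epsilon\le F(-\log(m+1))$.*
2. *Every code, even one using a secret shared seed of $d$ bits, satisfies*

$$\epsilon+\sum_{j=1}^m\delta_j\ \ge\ F(d+\gamma)-(m+1)2^{-\gamma}\qquad\text{for all }\gamma>0.$$

In particular, any code can be replaced by a seedless, perfectly IS code with error probability at most $\epsilon+\sum_j\delta_j+\zeta$. It suffices to add $\lceil d+2\log(m+1)+\log(1/\zeta)\rceil$ bits to each link, for any $\zeta\in(0,1)$.

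**Corollary 1.** *Fix a DMS $P$ and rates $R$. Call an inequality of (1) tight if it holds with equality. Its varentropy is the variance of the corresponding $\iota(V)$ or $\iota(S_j)$.*

1. *If $R\notin\mathcal R(P)$, $b_i\le nR_i+o(n)$ and $d=o(n)$, then $\liminf(\epsilon+\sum_j\delta_j)\ge1$. Thus $\mathcal R(P)$ is the capacity region.*
2. *Suppose some tight inequality has positive varentropy, and $\log n\le\lambda=o(n)$. If $\epsilon$ and all $\delta_j$ are at most $2^{-\lambda}$, then*
$$d+\max_i\,(b_i-nR_i)_+=\Omega(\sqrt{n\lambda}).$$
3. *Suppose $R\in\mathcal R(P)$, every tight inequality has positive varentropy, and $b_i=nR_i+L_i\sqrt n+o(\sqrt n)$. Let $G$ be a centered Gaussian vector with the covariance of the self-informations in the tight inequalities. The least error probability of a seedless, perfectly IS code converges to the probability that some coordinate of $G$ exceeds the sum of the $L_i$ over the links in its inequality.*

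Both statements are proved in Appendix C.

## IV. Perfect Individual Secrecy against IT-Eve (Security Proof of Theorem 1)

For $0\le j\le m$, define

$$\varphi_j(x,y)=2jx-y,\qquad t_j(Q)=\min_{z\in Q}\varphi_j(z).$$

The *$j$-th sweep* lists the squares by increasing $t_j$. Ties are broken by putting higher levels first, and then arbitrarily. Every square therefore comes before its proper subsquares.

**Lemma 2.** *If $Q$ is interior and $j'\ne j$, then every site $z\in Q^{(j')}$ has $\varphi_j(z)<t_j(Q^{(j)})$.*

*Proof.* We have

$$\varphi_j(o_j)-\varphi_j(o_{j'})=(2m+1)(j-j')^2\ge2m+1.$$

If $Q$ has level $k$, it follows that $t_j(Q^{(j')})\le t_j(Q^{(j)})-(2m+1)2^k$. On a square of level $k$, the function $\varphi_j$ varies by $(2j+1)(2^k-1)$, which is less than $(2m+1)2^k$. ∎

Now fix $j\ge1$. Since $\mathcal W_j\ne\mathcal L$, the header shares seen by IT-Eve are uniform and independent of the source and of all the strings (3). It remains to consider the strings $Y_Q=(X_{i,Q})_{i\in\mathcal W_j}$ for interior $Q$.

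Call $Q^{(j)}$ the *pivot* of $Q$. Distinct squares have distinct pivots. Order the interior squares according to the positions of their pivots in the $j$-th sweep. Fix $Q$, and let $B$ be its pivot. We claim that $Y_Q$ is uniform given $S_j^n$ and all earlier $Y_{Q'}$.

In any tree, the output at a square is determined by $T$ and by the letters, pads and coins inside that square. Hence the output at a square disjoint from $B$ is a function of $\mathcal F^j_B$. By (3),

$$Y_Q=E^j_B\oplus Z,$$

where $Z$ is formed from outputs at the squares $Q^{(j')}$, $j'\ne j$. These squares are disjoint from $B$ by Lemma 2, so $Z$ is a function of $\mathcal F^j_B$.

Next consider an earlier square $Q'$, with pivot $B'$. The string $Y_{Q'}$ has two kinds of terms.

- *Terms from trees $j'\ne j$.* By Lemma 2, they come from squares on which $\varphi_j<t_j(B')\le t_j(B)$. These squares are disjoint from $B$, so the terms are functions of $\mathcal F^j_B$.
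- *The term $E^j_{B'}$.* Since $B'$ precedes $B$ in the sweep, it is not contained in $B$. If it is disjoint from $B$, the term is a function of $\mathcal F^j_B$. Otherwise $B'$ strictly contains $B$. The steps of tree $j$ above $B$ use the contents of $B$ only through $T$, $S_j^n$, $\tau_B$ and $C^j_B$. So the term is a function of $(\mathcal F^j_B,C^j_B)$.

Thus $Z$, $S_j^n$ and all earlier $Y_{Q'}$ are functions of $(\mathcal F^j_B,C^j_B)$. Given this pair, $E^j_B$ is uniform by Lemma 1, and hence so is $Y_Q$. This proves the claim.

By the chain rule, the strings $Y_Q$ are jointly uniform given $S_j^n$. The argument holds whether or not misses occur, and it does not use (1). ∎

## V. Partial Encryption against Crypto-Eve (Proof of Theorem 3)

Fix $s$ and a Crypto-Eve of size $t$. Conditioned on $S_j^n=s$, consider the experiments in which she receives

$$\big(\mathrm{Enc}(X_{\mathcal L\setminus\mathcal W_j}),\,X_{\mathcal W_j}\big)\qquad\text{and}\qquad\big(\mathrm{Enc}(0),\,X_{\mathcal W_j}\big).$$

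The codeword $X_{\mathcal L}$ is independent of the keys. For each of its values $x$, hard-wiring $x_{\mathcal W_j}$ turns Crypto-Eve into a size-$t$ distinguisher between $\mathrm{Enc}(x_{\mathcal L\setminus\mathcal W_j})$ and $\mathrm{Enc}(0)$. Its advantage is at most $\eta$. Averaging over $x$, she distinguishes the two experiments with advantage at most $\eta$.

In the second experiment $X_{\mathcal W_j}$ is exactly uniform, by part 1 of Theorem 1 or by Theorem 2. That experiment is therefore the simulated view of Definition 2. ∎

## VI. Conclusions and Future Work

For memoryless sources over a fixed alphabet and a fixed set of links, perfect individual secrecy can be achieved throughout the capacity region in near-linear expected time. The messages need not be uniform or independent, their distribution need not be known, and no seed is required.

Several questions remain. Our constants depend on the alphabet size and the number of constraints, and both can be exponential in $\ell$. The explicit code misses the optimal overhead by a factor $\log n$, while the code that attains the second-order limit is not explicit. For Markov sources, the degree of the running time grows with the alphabet. Finally, our converse concerns codes whose unencrypted links are secret unconditionally. It does not limit schemes that also mask those links with a pseudorandom generator.

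## Appendix A. Source Coding Scheme, Reliability and Complexity

### A-A. The extractor and the proof of Lemma 1

Fix $j$ and omit it from $\rho_k$, $r_k$, $E_Q$, $C_Q$ and $\mathcal F_Q$. Condition on $T$ and $S_j^n$.

For a square $Q$ of level $k$, let $M_Q(\tau)$ be $2^{\pi_Q}$ times the number of letter strings on $Q$ that have type $\tau$ and agree with the given values of $S_j$. This counts the possible *contents* of $Q$, meaning its letters and pads. We consider only types with $M_Q(\tau)\ge1$. The carry will lie in $[\mu_Q(\tau_Q)]$, where

$$\mu_Q(\tau)=\max\{1,\lfloor2^{-\rho_k}M_Q(\tau)\rfloor\}.$$

For a site, this is the range of its pad.

Let $k\ge1$, and let $Q$ have type $\tau$ and children $Q_1,\dots,Q_4$. Put

$$M=M_Q(\tau),\qquad a=2^{4\rho_{k-1}},\qquad I=2^{r_k}\mu_Q(\tau).$$

A *split* is a list $\sigma=(\tau_1,\dots,\tau_4)$ of child types that combine to $\tau$. Order the splits lexicographically and define

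$$M(\sigma)=\prod_{i=1}^4M_{Q_i}(\tau_i),\qquad U(\sigma)=\prod_{i=1}^4\mu_{Q_i}(\tau_i),\qquad N(\sigma)=\sum_{\sigma'<\sigma}M(\sigma').$$

The numbers $M(\sigma)$ sum to $M$. The input of the step is $\xi=(\sigma,c)$, where $c\in[U(\sigma)]$ encodes the four carries in mixed radix. Its *reference law* is

$$\nu(\sigma,c)=\frac{M(\sigma)}{M\,U(\sigma)}.$$

Call $\sigma$ *regular* if $M_{Q_i}(\tau_i)\ge2^{\rho_{k-1}}$ for all $i$. In that case $U(\sigma)\le M(\sigma)/a$, and we set

$$\psi(\sigma,c)=\lceil N(\sigma)/a\rceil+c.$$

Then $N(\sigma)\le a\,\psi(\sigma,c)<N(\sigma)+M(\sigma)$. These intervals are disjoint for different splits, so $\psi$ is injective.

Call $\xi$ *admissible* if its split is regular and $\psi(\xi)<I$. For $y\in[I]$, let

$$g(y)=\begin{cases}\min\{1/I,\nu(\xi)\}&\text{if }y=\psi(\xi)\text{ for an admissible }\xi,\\0&\text{otherwise.}\end{cases}$$

The step is a maximal coupling with the uniform law on $[I]$:

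1. If $\xi$ is admissible, set $y=\psi(\xi)$ with probability $g(\psi(\xi))/\nu(\xi)$.
2. In every other case a *miss* occurs. Draw uniform values $y\in[I]$, accepting each with probability $1-Ig(y)$, until one is accepted.
3. Output $E_Q=y\bmod2^{r_k}$ and $C_Q=\lfloor y/2^{r_k}\rfloor$.

If $\xi$ has law $\nu$, a miss has probability $\beta=1-\sum_yg(y)$. When $\beta>0$, the value drawn after a miss has law $(1/I-g(y))/\beta$. Hence $y$ is exactly uniform on $[I]$.

*Proof of Lemma 1.* We show by induction on $k$ that, if the contents of $Q$ are uniform among the $M_Q(\tau)$ possibilities, then $C_Q$ is uniform on its range and, for $k\ge1$, $E_Q$ is uniform and independent of $C_Q$.

This is clear for a site. For $k\ge1$, the split $\sigma$ has probability $M(\sigma)/M$. Given $\sigma$, the contents of the children are independent and uniform among their possibilities. By induction, and because their coins are independent, their carries are independent and uniform. Thus $\xi$ has law $\nu$, and $y$ is uniform, as required.

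Given $\mathcal F_Q$, all possible letter strings on $Q$ lead to source words of the same type. They are equally likely by exchangeability. The pads in $Q$ are uniform, and the coins inside $Q$ are independent of everything else. So the contents of $Q$ are uniform given $\mathcal F_Q$, and the lemma follows. ∎

To bound the probability of a miss, define for a square of level $k$

$$\theta_Q=\begin{cases}0&\text{if }\rho_k=0,\\\min\{1,\,2^{\rho_k}/M_Q(\tau_Q)\}&\text{otherwise.}\end{cases}$$

**Lemma 3.** *For an exchangeable source, $\Pr[\text{miss at }Q]\le\mathbb E\theta_Q+\sum_{i=1}^4\mathbb E\theta_{Q_i}$.*

*Proof.* Condition on $\mathcal F_Q$. If $M<2^{\rho_k}$, then $\theta_Q=1$ and there is nothing to prove. Otherwise $I\le M/a<I+2^{r_k}$.

For admissible $\xi$, both $1/I$ and $\nu(\xi)$ are at least $a/M$. Therefore $1-\beta$ is at least $a/M$ times the number of admissible inputs.

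For a regular split, the inequality $\lfloor x\rfloor\ge x(1-1/x)$ gives

$$a\,U(\sigma)\ge M(\sigma)\Big(1-\sum_i\theta_{Q_i}\Big).$$

This also holds when $\rho_{k-1}=0$, since no rounding then occurs. For an irregular split the right side is at most zero. So $a/M$ times the number of inputs with a regular split is at least $1-\sum_i\mathbb E[\theta_{Q_i}\mid\mathcal F_Q]$.

Such an input is inadmissible only if $\psi(\xi)\in[I,M/a)$. By injectivity there are at most $2^{r_k}$ of these, and $2^{r_k}a/M=2^{\rho_k}/M$. If $\rho_k=0$ there are none, because $a=1$ and $I=M$. In either case, removing them costs at most $\theta_Q$. Averaging over $\mathcal F_Q$ proves the lemma. ∎

### A-B. Reliability

*Decoding.* Suppose that no miss occurs and that the root carry fits in its field. Bob reads $T$ from the header and computes the pad lengths. He then processes the squares of level at least $1$ in the order of the $0$-th sweep.

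On reaching $Q$, he knows $\tau_Q$ and $C^0_Q$, either from the header or from the parent of $Q$. If $Q$ is not interior, he reads $E^0_Q$ from the header.

If $Q$ is interior, Lemma 2 shows that every site of $Q^{(j)}$, $j\ge1$, has $\varphi_0<t_0(Q)$. All squares of positive level containing such a site have already been processed, so Bob knows its letter and pad. He computes $E^j_{Q^{(j)}}$ by applying $\psi$ at each step of tree $j$ inside $Q^{(j)}$. Removing these terms from (3) gives $E^0_Q$.

Since $f_0$ is constant, he can invert $\psi$ in tree $0$ and obtain the types and carries of the children. For a site, these are its letter and pad. By induction he recovers $V^n$. If an inversion is ever undefined, he stops and declares an error.

*Error probability.* Let the source be a DMS with $R\in\mathcal R(P)$. Put $u=\lambda+\log(15(m+1)n)$, so that $u=O(\lambda)$. The constants $c_1,c_2,\dots$ below do not depend on $P$ or on $C_0$.

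For a letter $U\in\{V,S_1,\dots,S_m\}$ we have $\iota(U)\ge0$ and $\mathbb E2^{\iota(U)}\le q$. Bernstein's inequality for sub-exponential variables [22, Section 2.8] bounds the deviation of a sum of $A$ independent copies by $O(\sqrt{Au}+u)$, except with probability $2^{-u}$. Hence, for every square $Q$ with $A\ge\lambda$ sites,

$$\Pr\Big[\,|\iota(U_Q)-AH(U)|>c_1\sqrt{A\lambda}\,\Big]\le2^{-u}.\tag{4}$$

Here $U_Q$ is the string of values of $U$ in $Q$.

Words of the same type are equally likely, so $h\le\iota(V^n)+1$. By (4), except with probability $2^{-u}$,

$$h\le nH(V)+c_2\sqrt{n\lambda}.\tag{5}$$

Take $C_0\ge c_2$. Under (5), the root has at most $2^{h+np}\le2^{nR(\mathcal L)+2^K\Delta}$ possible contents in tree $0$. Also $\rho^0_K\ge nR(\mathcal L)-\ell(2^K\Delta+1)$. The root carry therefore fits in its field.

Now fix $j\ge0$ and a square $Q$ of level $k$ with $\rho^j_k>0$, and let $A=4^k$. Some $i\in\mathcal W_j$ has $2^kR_i>\Delta$. Consequently

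$$A>\lambda,\qquad\rho^j_k\le AR(\mathcal W_j)-2^k\Delta.\tag{6}$$

Let $D=2^{-\pi_Q}M_Q(\tau_Q)$ be the number of letter strings on $Q$ with the actual type and the actual values of $S_j$. These strings are equally likely, so

$$D\cdot P(V_Q\mid S_{j,Q})=P(\tau_Q\mid S_{j,Q}).$$

There are at most $(n+1)^q$ types. The right side is therefore at least $2^{-u}(n+1)^{-q}$, except with probability $2^{-u}$. Moreover, $-\log P(V_Q\mid S_{j,Q})=\iota(V_Q)-\iota(S_{j,Q})$. Applying (4) twice, we find that except with probability $3\cdot2^{-u}$,

$$\log D\ge A\big(H(V)-H(S_j)\big)-c_3\sqrt{A\lambda}.$$

Under (5), and because $A\le n$,

$$\pi_Q>Ap-1\ge A\big(R(\mathcal L)-H(V)\big)-c_2\sqrt{A\lambda}-1.$$

By (1), $R(\mathcal L)-H(S_j)\ge R(\mathcal W_j)$ for $j\ge1$. The same holds for $j=0$, since $H(S_0)=0$. Adding the two bounds and using (6), we obtain

$$\log M_Q(\tau_Q)-\rho^j_k\ge(C_0-c_4)\sqrt{A\lambda}\ge u$$

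once $C_0$ is a large enough constant. This fails with probability at most $4\cdot2^{-u}$, so $\mathbb E\theta_Q\le5\cdot2^{-u}$.

There are $m+1$ trees, each with at most $4n/3$ squares. By Lemma 3 and (5),

$$\epsilon\le2(m+1)\cdot\frac{4n}{3}\cdot5\cdot2^{-u}+2^{-u}\le2^{-\lambda}.$$

### A-C. Complexity

Consider a step at a square with $A$ sites. Each $M_Q(\tau)$ is a power of two times a product of at most $q$ multinomial coefficients. It has $O(A)$ bits and can be computed in $A\operatorname{polylog}n$ bit operations.

The ratio $N(\sigma)/M$ is the probability that a random split precedes $\sigma$. A split is a table of $4q$ counts. Under the law $M(\sigma)/M$, the letters with a given value of $f_j$ are arranged uniformly over the sites having that value. Each count, given the previous counts, is therefore hypergeometric.

It follows that $N(\sigma)/M$ can be computed from at most $4q$ hypergeometric probabilities and distribution functions. Each distribution function is a sum of at most $A+1$ terms, in which consecutive ratios are quotients of $O(\log n)$-bit integers. Binary splitting [23] evaluates such a sum exactly in $A\operatorname{polylog}n$ operations.

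This computes $\psi$. Binary search on one count at a time computes $\psi^{-1}$, and hence $g$, within the same bound. Uniform integers and rational Bernoulli variables are generated exactly from fair bits by rejection, with a constant expected number of attempts.

Given $\mathcal F_Q$, the loop after a miss is entered with probability $\beta$ and has expected length $1/\beta$. Its expected number of iterations is thus at most one.

The squares of each level have $n$ sites in total, so encoding takes expected time $n\operatorname{polylog}n$. Bob stores the values he computes and evaluates each step at most once, so the same bound holds for decoding.

### A-D. Arbitrary blocklength

Use the base-4 expansion of $n$ to cut the source into consecutive blocks whose lengths are powers of $4$, each length occurring at most three times. Blocks shorter than $2\lambda$ have total length $O(\lambda)$. Send them as XOR shares, like the header. Encode each other block separately, with $2\lambda$ in place of $\lambda$.

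The total error probability is at most $n2^{-2\lambda}\le2^{-\lambda}$. The overheads form a geometric sum of size $O(\sqrt{n\lambda}\log n)$.

Each block remains exchangeable when conditioned on the letters and coins of all other blocks. IT-Eve's view of that block is therefore uniform given $S_j^n$ and her views of the other blocks. Her whole view is uniform given $S_j^n$, which completes the proof of Theorem 1. ∎

## Appendix B. Markov Sources (Proof of Theorem 2)

Every square is an interval of source positions. Redefine the type of a string to be its first letter, its last letter, and its $q\times q$ table of transition counts. There are at most $q^2(n+1)^{q^2}$ types, and the types of adjacent strings determine the type of their concatenation. Use the same code with this definition, including in $T$ and $h$.

*Secrecy.* Under any homogeneous Markov chain, words of the same type are equally likely. Replacing the string on $Q$ by another of the same type preserves the type of the whole word. These are the only properties of the source used in Lemmas 1 and 3, in Section IV, and in the secrecy argument of Appendix A-D. Those arguments apply unchanged.

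*Complexity.* The tables $M_Q(\cdot)$ satisfy $M_Q(\tau)=\sum_\sigma M(\sigma)$. They can be computed from the leaves upwards by enumerating all splits, in time $n^{O(q^2)}$. The same enumeration computes $\psi$ and its inverse.

*Reliability.* In Appendix A-B the larger number of types changes only the constants. It remains to prove (4) with entropy rates $\bar H$ in place of entropies. Let $U=f(V)$ for a function $f$, possibly the identity, and let the chain be stationary with transition probabilities at least $\alpha$.

Suppose two possible strings $s,s'$ of $U$ on $Q$ differ in one position. Replacing the letter in that position by a fixed preimage of the new symbol maps $f^{-1}(s)$ into $f^{-1}(s')$. This map is at most $q$-to-one, and it multiplies each probability by at least $\alpha^2$. Hence $P(s')\ge\alpha^2P(s)/q$. As a function of the letters in $Q$, $\iota(U_Q)$ therefore has bounded differences $\kappa=\log(q/\alpha^2)$.

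The Dobrushin coefficient of the chain is at most $1-\alpha$. The bounded-differences inequality for contracting Markov chains [24] gives

$$\Pr\big[\,|\iota(U_Q)-H(U_Q)|>x\,\big]\le2\exp\Big(-\frac{\alpha^2x^2}{2A\kappa^2}\Big).$$

Finally, extend the chain to all integer times and let $Q=\{1,\dots,A\}$. By stationarity and the Markov property,

$$0\le H(U_Q)-A\bar H(U)=I(U_1^A;U_{-\infty}^0)\le H(V_0)\le\log q.$$

Together these prove (4), with a constant that also depends on $\alpha$. ∎

The same concentration bound and part 2 of Theorem 4 show that, for these chains, the inequalities (1) with entropy rates are also necessary.

## Appendix C. Fundamental Limits (Proofs of Theorem 4 and Corollary 1)

### C-A. Achievability

We use the colorful Carathéodory theorem [18]: given at least $D+1$ finite subsets of $\mathbb R^D$, each containing $0$ in its convex hull, one can choose a point from each subset so that $0$ lies in the convex hull of the chosen points.

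Let $b=b(\mathcal L)$. Let $\mathcal G$ be the set of values of $V$ outside the event that defines $F(-\log(m+1))$. If $\mathcal G$ is empty, a constant codeword suffices. Otherwise, the bounds on self-information give

$$|\mathcal G|\le\frac{2^b}{m+1},\qquad2^{b(\mathcal W_j)}\,|f_j(\mathcal G)|\le\frac{2^b}{m+1}\quad(1\le j\le m).\tag{7}$$

Let $P'$ be the law of $V$ given $V\in\mathcal G$, and let $P'_j$ be its image under $f_j$. For each codeword $x\in\{0,1\}^b$ and each $v\in\mathcal G$, define

$$z(x,v)=\Big(e_v-P',\ \big(e_{x_{\mathcal W_j}}\otimes(e_{f_j(v)}-P'_j)\big)_{j=1}^m\Big),$$

where $e$ denotes a standard basis vector.

The entries of $e_v-P'$ sum to zero. By (7), these vectors therefore lie in a space of dimension at most $2^b-1$. For every $x$, we have $\sum_vP'(v)z(x,v)=0$.

Apply the theorem to the $2^b$ sets $\{z(x,v):v\in\mathcal G\}$. It gives a map $\mathrm{Dec}:\{0,1\}^b\to\mathcal G$ and a probability distribution $\omega$ such that

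$$\sum_x\omega(x)\,z(x,\mathrm{Dec}(x))=0.$$

Let $X\sim\omega$. The first component of this identity says that $\mathrm{Dec}(X)\sim P'$. The component indexed by $j$ says that $X_{\mathcal W_j}$ is independent of $f_j(\mathrm{Dec}(X))$.

If $V=v\in\mathcal G$, Alice draws $X$ from $\omega$ conditioned on $\mathrm{Dec}(X)=v$. Otherwise she draws $X$ from $\omega$. Bob outputs $\mathrm{Dec}(X)$, and errs only when $V\notin\mathcal G$.

Given any value of $S_j$, and given either $V\in\mathcal G$ or $V\notin\mathcal G$, the law of $X_{\mathcal W_j}$ is the corresponding marginal of $\omega$. The code is therefore perfectly IS. ∎

### C-B. Converse

This is an information-spectrum counting argument. Bob's estimate is a function of the codeword and the seed.

For a value $y$ of $X_{\mathcal W_j}$, let $\Lambda_j(y)$ be the set of values of $f_j$ on Bob's estimate, over all seeds and all completions of $y$ to a codeword. Then $|\Lambda_j(y)|\le2^{b(\mathcal L\setminus\mathcal W_j)+d}$. Consider the event

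$$\mathcal E_j=\big\{S_j\in\Lambda_j(X_{\mathcal W_j}),\ \ \iota(S_j)>b(\mathcal L\setminus\mathcal W_j)+d+\gamma\big\}.$$

Under the product of the marginals of $S_j$ and $X_{\mathcal W_j}$, it has probability at most $2^{-\gamma}$. Its true probability is therefore at most $2^{-\gamma}+\delta_j$.

Similarly, let $\mathcal E_0$ be the event that $V$ is a possible estimate and $\iota(V)>b(\mathcal L)+d+\gamma$. It has probability at most $2^{-\gamma}$.

If the event defining $F(d+\gamma)$ occurs and Bob decodes correctly, then one of $\mathcal E_0,\dots,\mathcal E_m$ occurs. The union bound proves part 2. ∎

### C-C. Proof of Corollary 1

Apply Theorem 4 to $V^n$ and the $S_j^n$.

For part 1, take $\gamma=\log n$. The law of large numbers, applied to a violated inequality, gives $F(d+\gamma)\to1$.

For part 2, let $x=\max_i(b_i-nR_i)_+$ and take $\gamma=\lambda$. The converse gives

$$F(d+\lambda)\le2(m+1)2^{-\lambda}.$$

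Let $U$ be the letter in the tight inequality. The moderate deviation principle [25, Theorem 3.7.1] states that

$$\ln\Pr[\iota(U^n)>nH(U)+y]\sim-\frac{y^2}{2n\operatorname{Var}\iota(U)}\qquad\text{for }\sqrt n\ll y\ll n.$$

For a small constant $c>0$ and $y=c\sqrt{n\lambda}$, this probability is eventually at least $2^{-\lambda/2}$, which exceeds the bound on $F(d+\lambda)$. Hence $\ell x+d+\lambda>c\sqrt{n\lambda}$. Since $\lambda=o(\sqrt{n\lambda})$, part 2 follows.

For part 3, the least error probability lies between $F(\log n)-(m+1)/n$ and $F(-\log(m+1))$. Inequalities that are not tight contribute $o(1)$ to both bounds. For the tight ones, the multivariate central limit theorem gives the stated limit for both. It applies because every coordinate of $G$ has positive variance, so the boundary of the orthant has probability zero. ∎
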